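\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage,enumitem,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\Mn}{M${}^{\natural}$}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Ot}{\tilde O}
\newcommand{\tw}{\tilde w}
\newcommand{\hg}[1]{\lVert #1\rVert}

\title{Beating Greedy in \Mn-Concave Function Maximization:\\ Subquadratic Query Algorithms and Necessity of Randomization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The greedy algorithm maximizes an \Mn-concave function of $N$ items under a budget $K$ with $O(KN)$ value queries. In particular, it computes the demand of a gross substitute valuation with $O(N^2)$ queries. We show that these classical bounds can be improved by a polynomial factor. For every fixed $\gamma>0$, we give a randomized algorithm that finds an exact maximizer with high probability using $\Ot(N+KN^{2/3+\gamma})$ queries. Thus, a demand set can be found with $\Ot(N^{5/3+\gamma})$ queries, and for $K\le N^{1/3-\gamma}$ the number of queries is $\Ot(N)$, which is optimal up to logarithmic factors. The algorithm tolerates errors in the oracle. As a consequence, it improves the $O(K^{3/2}\sqrt{N/T})$ simple regret bound of Oki and Sakaue (2024), reaching $\Ot(K\sqrt{N/T})$ in the same range of $K$. On the negative side, we prove that every algorithm that never errs needs $\Omega(KN)$ queries for $K\le N$. Hence the greedy algorithm is optimal among deterministic algorithms up to a constant factor, and randomization is necessary for our speed-up.
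\end{abstract}

\section{Introduction}

\Mn-concave functions are central objects of discrete convex analysis \cite{Murota03}. On the unit hypercube they are the gross substitute valuations of economics \cite{KC82,FY03}, and their restrictions to sets of a fixed size are valuated matroids \cite{DW90}. Their best-known algorithmic property is that the greedy algorithm maximizes them exactly \cite{DW90,MS99}. With $N$ items and a budget $K$, it takes $K$ steps and evaluates every item in each step, making $O(KN)$ value queries. This is the standard way to compute the demand of a buyer with a gross substitute valuation \cite{PL17,PLW20}.

The number of queries also matters in learning. Oki and Sakaue \cite{OS24} studied \Mn-concave maximization from $T$ noisy evaluations. By running the greedy algorithm on estimated values, they obtained a simple regret of $O(K^{3/2}\sqrt{N/T})$, and they suggested that the dependence on $K$ can be improved. A factor $K$ in this bound comes from the accumulation of errors, and a factor $\sqrt{KN}$ comes from the number of values that must be estimated.

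Is it necessary to look at every item $K$ times? There is reason to think so. A solution has about $KN$ neighbors, and a single one of them may be the only improving neighbor. We show that this intuition is right for deterministic algorithms and wrong for randomized ones.

\subsection{Our contribution}

We consider \Mn-concave functions that are finite on a box intersected with the budget constraint. This covers gross substitute valuations with arbitrary prices, with or without a cardinality constraint. Monotonicity is not assumed. Throughout, $\gamma\in(0,1/3)$ is an arbitrary constant.

In Section~\ref{sec:screen}, we prove our main technical result (Theorem~\ref{thm:screen}). It screens items for improving exchanges with any of $r$ given elements of a solution. After $\Ot(r^{3+\gamma})$ preparatory queries, it spends only polylogarithmically many queries per item, instead of $r$.

In Section~\ref{sec:alg}, we use it to maximize with $\Ot(N+KN^{2/3+\gamma})$ queries (Theorem~\ref{thm:main}). With high probability, the output is optimal if the oracle is exact, and is within $\Ot(K\xi)$ of the optimum if the oracle has error $\xi$. To our knowledge, this is the first algorithm that computes the demand of a general gross substitute valuation with $o(N^2)$ value queries. We then derive improved bounds for the stochastic bandit setting (Theorem~\ref{thm:bandit}).

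In Section~\ref{sec:hard}, we show that algorithms that never err need $\Omega(KN)$ queries (Theorem~\ref{thm:det}). The proof builds the hard functions from algebraic curves. The following table summarizes the query bounds on $\{0,1\}^N$.

\begin{center}
\begin{tabular}{lcc}
\hline
 & Deterministic & Randomized\\
\hline
$K\le N^{1/3-\gamma}$ & $\Theta(KN)$ & $\tilde\Theta(N)$\\
$K\le N$ & $\Theta(KN)$ & $\Ot(N+KN^{2/3+\gamma})$\\
Demand computation ($K=N$) & $\Theta(N^2)$ & $\Ot(N^{5/3+\gamma})$\\
\hline
\end{tabular}
\end{center}

\subsection{Related work}

The greedy algorithm is due to Dress and Wenzel \cite{DW90} for valuated matroids and to Murota and Shioura \cite{MS99} for \Mn-concave functions; see \cite{PL17} for its history in economics. Its robustness to errors is due to Oki and Sakaue \cite{OS24}, and our Lemma~\ref{lem:blocks} is a variant of these results. Scaling algorithms \cite{Shioura04} make the dependence on $K$ logarithmic at the price of a higher power of $N$, so they help when $K$ is much larger than $N$. Kupfer et al.\ \cite{KQBS20} approximately maximize monotone gross substitute valuations in few adaptive rounds. Babaioff et al.\ \cite{BDK23} study query complexity when demand queries are available as a primitive, whereas we study the cost of implementing that primitive.

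Several of our tools are borrowed. Solving a random sample and discarding the elements that cannot improve its optimum is the method of Clarkson \cite{Clarkson95} and of Karger, Klein, and Tarjan \cite{KKT95}. On its own it gives no saving here, because checking one item takes $K$ queries. Our contribution is to make this check cheap. We do so with random contractions, in the spirit of Karger \cite{Karger93}, and a test for nearly parallel elements. The analysis uses ball growing \cite{Awerbuch85} and the counting argument of Occam's razor \cite{BEHW87}. The lower bound uses the classical construction of valuated matroids from determinants \cite{DW90}.

\section{Preliminaries}

Let $V=\{1,\dots,N\}$. Let $e_i$ be the $i$th unit vector, $e_0=\mathbf 0$, and $x(V)=\sum_i x_i$. A function $f:\Z^V\to\R\cup\{-\infty\}$ is \emph{\Mn-concave} if, whenever $f(x)$ and $f(y)$ are finite and $x_i>y_i$, we have
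\begin{equation}\label{eq:mnat}
f(x)+f(y)\le f(x-e_i+e_j)+f(y+e_i-e_j)
\end{equation}
for $j=0$ or for some $j\in V$ with $x_j<y_j$. We use the following refinement.

\begin{proposition}[{\cite[Theorem~4.2]{MS99}; see also \cite[Proposition~2.1]{OS24}}]\label{prop:ms}
Let $f$ be \Mn-concave and finite at $x$ and $y$. Put $x_0=K-x(V)$ and $y_0=K-y(V)$. For every $i\in V\cup\{0\}$ with $x_i>y_i$, there is $j\in V\cup\{0\}$ with $x_j<y_j$ that satisfies \eqref{eq:mnat}.
\end{proposition}

\subsection{Valuated matroids}

In this paper, a \emph{valuated matroid} of rank $r$ is a function $g$ that assigns a \emph{finite} real value to every $r$-subset of a ground set, called a \emph{base}, and satisfies the following exchange axiom. For all bases $X,Y$ and $x\in X\setminus Y$, there is $y\in Y\setminus X$ with
\begin{equation}\label{eq:exc}
g(X)+g(Y)\le g(X-x+y)+g(Y+x-y).
\end{equation}
For $|Q|<r$, the \emph{contraction} $(g/Q)(X)=g(Q\cup X)$ is a valuated matroid of rank $r-|Q|$ on the elements outside $Q$. An expression that lists an element twice is given the value $-\infty$.

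For a base $J$, an element $k\in J$, and any element $b$, define
\[
w_J(k,b)=g(J-k+b)-g(J),\qquad \hg{b}_J=\max_{k\in J}w_J(k,b).
\]
We call $w_J(k,b)$ the $k$th \emph{coordinate} of $b$, and $\hg b_J$ its \emph{height}. Heights are finite, and an element has positive height exactly when it gives an improving exchange. It helps to think of $b$ as a vector, and of $w_J(k,b)$ as the order of magnitude of its $k$th coefficient in the basis $J$. Contracting a subset of $J$ deletes the corresponding coordinates and leaves the others unchanged.

\begin{lemma}\label{lem:rules}
Let $X$ and $J$ be bases, let $x\in X$, and let $b$ be any element.
\begin{enumerate}[label=(\alph*)]
\item $w_X(x,b)\le\max_{k\in J}\{w_X(x,k)+w_J(k,b)\}$. In particular, $\hg b_X\le\max_{k\in J}\hg k_X+\hg b_J$.
\item Let $y\notin X$ and $X'=X-x+y$. Then $w_{X'}(y,b)=w_X(x,b)-w_X(x,y)$. For each $x'\in X-x$, the maximum of
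\[
w_{X'}(x',b),\qquad w_X(x',b),\qquad w_X(x',y)+w_X(x,b)-w_X(x,y)
\]
is attained at least twice.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) If $b\in X-x$, the left-hand side is $-\infty$. If $b\in J$, take $k=b$. Otherwise, apply \eqref{eq:exc} to $X-x+b$, $J$, and $b$.

(b) The identity follows from the definition. Put $Y=X-x-x'$. After adding $g(X)+g(X')$, the three numbers become
\[
g(Y+y+b)+g(Y+x+x'),\quad g(Y+x+b)+g(Y+y+x'),\quad g(Y+x'+b)+g(Y+x+y).
\]
If $b\notin X+y$, then \eqref{eq:exc} bounds each by the maximum of the other two. If $b\in\{x,x',y\}$, two coincide and the third is $-\infty$. If $b\in Y$, all three are $-\infty$.
\end{proof}

The next lemma allows us to optimize one block of a base at a time.

\begin{lemma}\label{lem:blocks}
Let $I_1,\dots,I_p$ partition a base $X_0$, and let $\tau\ge0$. For $a=1,\dots,p$, let $J_a$ be a base of $g/(X_{a-1}\setminus I_a)$ with respect to which every element has height at most $\tau$, and set $X_a=(X_{a-1}\setminus I_a)\cup J_a$. Then $g(X_p)\ge\max g-r\tau$.
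\end{lemma}

\begin{proof}
Start with an optimal base $Y$. Suppose that $Y\supseteq J_1\cup\dots\cup J_{a-1}$ and $k\in J_a\setminus Y$. By \eqref{eq:exc}, some $y\in Y\setminus X_a$ satisfies $g(Y+k-y)\ge g(Y)-w_{X_a}(k,y)\ge g(Y)-\tau$. This exchange removes no element of $J_1\cup\dots\cup J_a$. Processing $a=1,\dots,p$ in order, we turn $Y$ into $X_p$ with at most $r$ such exchanges.
\end{proof}

\subsection{Basic setup}\label{subsec:setup}

We are given positive integers $K$ and $u_1,\dots,u_N$. The feasible set is
\[
\X=\{x\in\Z^V:\mathbf 0\le x\le u,\ x(V)\le K\},
\]
and $f$ is \Mn-concave and finite on $\X$. An \emph{oracle with error $\xi$} is a fixed function $\tilde f:\X\to\R$ with $|\tilde f-f|\le\xi$, where $\xi$ is known. Answers are stored, so a repeated query is free. The notation $\Ot$ hides polylogarithmic factors in $N$, $K$, the horizon $T$, and the inverse failure probability, with exponents depending on $\gamma$.

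Let $E$ consist of $\min\{u_i,K\}$ copies of each item $i\in V$ and $K$ copies of a dummy item $0$. Put $n=|E|\le(N+1)K$. For a $K$-subset $X\subseteq E$, let $g_0(X)=f(x)$, where $x_i$ is the number of copies of $i$ in $X$. Then $g_0$ is a valuated matroid. Indeed, consider a copy of $i$ in $X\setminus Y$. If $Y\setminus X$ also contains a copy of $i$, we exchange the two. Otherwise $X$ has more copies of $i$ than $Y$, and Proposition~\ref{prop:ms} supplies the exchange. Maximizing $f$ over $\X$ is equivalent to maximizing $g_0$.

From now on, $g$ denotes a contraction of $g_0$. We assume $\xi>0$ and rescale so that $\xi=1/2$; exact oracles are treated in Theorem~\ref{thm:main}. The estimates $\tw_J(k,b)$ computed from $\tilde f$ then have error at most $1$. We say that $J$ \emph{covers} $b$ if $\tw_J(k,b)\le2$ for all $k\in J$. This implies $\hg b_J\le3$.

\begin{lemma}\label{lem:cover}
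Let $g$ have rank $r$. Given a set $S$ with $|S|\ge r$, we can find a base $J\subseteq S$ that covers all of $S$ with $O(r^2|S|)$ queries.
\end{lemma}

\begin{proof}
Take any base in $S$, and replace each of its elements in turn by the element of $S$, possibly itself, that gives the largest estimated value. By Lemma~\ref{lem:blocks} with singleton blocks and $\tau=1$, the result is within $r$ of the optimum in $S$. Then exchange $k$ for $y\in S$ as long as some $\tw_J(k,y)$ exceeds $2$. Each exchange gains more than $1$, so there are at most $r$ of them. Each search takes $O(r|S|)$ queries.
\end{proof}

\section{Screening for improving exchanges}\label{sec:screen}

This section proves the following theorem.

\begin{theorem}\label{thm:screen}
There are $\sigma=\Ot(1)$ and a randomized procedure that takes $g$ of rank $r$, a base $B$, and a set $P$ of elements outside $B$, and marks some elements of $P$ so that the following hold.
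\begin{enumerate}[label=(\alph*)]
\item Each $b\in P$ with $\hg b_B>\sigma$ is marked with probability at most $1/4$.
\item The expected number of unmarked elements of $P$ that are covered by $B$ is at most $|P|/10$.
\item The procedure makes $\Ot(N+r^{3+\gamma})$ queries.
\end{enumerate}
\end{theorem}

The idea is to reduce the rank without losing a high element. In the language of vectors, contracting $y$ loses $b$ only if $b$ is nearly parallel to $y$. If the elements point in many different directions, a random contraction is therefore safe. Otherwise, we find a base in which almost every element has many nearly parallel companions. Since $g$ is finite, these companions are never exactly parallel, and we use their differences to examine many coordinates of $b$ with one query.

We use the following parameters, where $c_0$ is a sufficiently large absolute integer constant:
\begin{gather*}
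\kappa=40\lceil\log_2n\rceil,\qquad D=8\lceil(1536\kappa^3)^{1/\gamma}\rceil,\\
R_0=\lceil8\ln(3\kappa^4D^3n)\rceil,\qquad R=\kappa D^2R_0,\qquad q=c_0\kappa^3DR.
\end{gather*}
All of them are $\Ot(1)$.

\subsection{A test built from nearly parallel elements}\label{subsec:test}

Let $J\subseteq S$ be a base that covers $S$, with $|J|\ge2$. In this subsection we write $\hg b$ for $\hg b_J$. The \emph{class} of $k\in J$ is
\[
C(k)=\{y\in S:\tw_J(k,y)\ge\tw_J(i,y)+20\text{ for all }i\in J-k\}.
\]
The classes are disjoint, and $k\in C(k)$. Each $y\in C(k)$ satisfies $w_J(k,y)=\hg y$ and $w_J(i,y)\le\hg y-18$ for $i\ne k$. We call $k$ \emph{heavy} if $|C(k)|\ge q$, and \emph{light} otherwise.

A \emph{transversal} is a base $X=\{x_i:i\in J\}$ with $x_i\in C(i)$. Define its normalized coordinates by $W_X(i,b)=w_X(x_i,b)+\hg{x_i}$. They agree with the coordinates in $J$ near the top.

\begin{lemma}\label{lem:trans}
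For every transversal $X$, every $i\in J$, and every element $b$,
\begin{equation}\label{eq:agree}
\max\{W_X(i,b),\hg b-18\}=\max\{w_J(i,b),\hg b-18\}.
\end{equation}
If $X'$ is obtained by replacing $x_k$ with another $y\in C(k)$, then for each $i\ne k$ the maximum of
\begin{equation}\label{eq:update}
W_{X'}(i,b),\qquad W_X(i,b),\qquad W_X(i,y)-\hg y+W_X(k,b)
\end{equation}
is attained at least twice.
\end{lemma}

\begin{proof}
Equation \eqref{eq:agree} holds for $X=J$. Assume it for $X$, and consider one replacement. Applied to $y$, it gives $W_X(k,y)=\hg y$ and $W_X(i,y)\le\hg y-18$ for $i\ne k$. Lemma~\ref{lem:rules}(b) now yields $W_{X'}(k,b)=W_X(k,b)$ and the assertion about \eqref{eq:update}. Since $W_X(k,b)\le\hg b$, the third number in \eqref{eq:update} is at most $\hg b-18$. Hence the first two are equal whenever one of them exceeds $\hg b-18$. This proves \eqref{eq:agree} for $X'$, and the lemma follows by induction.
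\end{proof}

Fix any $c\in J$, and let $A$ be the set of heavy elements of $J-c$. Algorithm~\ref{alg:run} constructs a random transversal $X$ with $x_c=c$, together with thresholds $\theta_k$ for $k\in A$. The maximum in line~\ref{line:max} is finite because heavy classes have at least two elements and $g$ is finite on all bases. Thus every batch is non-empty, and the algorithm makes $O(|J||S|)$ queries.

\begin{algorithm}[tb]
\caption{Random transversal}\label{alg:run}
\begin{algorithmic}[1]
\State $X\gets J$; declare every $k\in A$ \emph{waiting}
\While{some element is waiting}
\State Compute $\tilde\phi(y)=\tw_X(c,y)-\tw_J(k,y)$ for all waiting $k$ and $y\in C(k)-k$
\State $\theta\gets$ the maximum of these values\label{line:max}
\State Let the \emph{batch} consist of the waiting $k$ that have some $y_k\in C(k)-k$ with $\tilde\phi(y_k)\ge\theta-12$
\State For each $k$ in the batch, fix such a $y_k$, set $\theta_k\gets\theta$, and declare $k$ no longer waiting
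\State Declare the batch \emph{active} with probability $1/2$
\State If it is active, replace each $k$ of the batch by $y_k$ in $X$, independently with probability $1/2$
\EndWhile
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:run}
In Algorithm~\ref{alg:run}, the value $\theta$ decreases from batch to batch. The final transversal $X$ satisfies the following for each $k\in A$.
\begin{enumerate}[label=(\alph*)]
\item Every $y\in C(k)$ has $\tw_X(c,y)\le\theta_k+6$.
\item Suppose that $w_J(k,b)=\hg b>21$. Conditioned on all coins tossed before the batch of $k$, we have $\tw_X(c,b)>\theta_k+6$ with probability at least $1/8$.
\end{enumerate}
\end{lemma}

\begin{proof}
For any element $b$, put $\phi(b)=w_X(c,b)-\hg b$, where $X$ is the current transversal. The values $\tilde\phi$ estimate $\phi$ with error at most $2$. Suppose that $k$ is replaced by $y_k$. By \eqref{eq:update} with $i=c$, the maximum of
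\begin{equation}\label{eq:phi}
\phi_{\rm new}(b),\qquad\phi(b),\qquad\phi(y_k)+W_X(k,b)-\hg b
\end{equation}
is attained at least twice. By \eqref{eq:agree}, the third number is always at most $\phi(y_k)$. It equals $\phi(y_k)$ if $w_J(k,b)=\hg b$, and it is at most $\phi(y_k)-18$ if $b$ belongs to a class other than $C(k)$.

At the start of a batch with value $\theta$, the chosen elements satisfy
\begin{equation}\label{eq:chosen}
\theta-14\le\phi(y_k)\le\theta+2,
\end{equation}
and the members of the classes that remain waiting satisfy $\phi<\theta-10$. Perform the replacements of this batch in any order. For members of classes other than the one being changed, the third number in \eqref{eq:phi} is at most $\theta-16$. Therefore $\phi(y_k)$ does not change before the turn of $k$, and the members of the waiting classes keep $\phi<\theta-10$. In particular, the next batch has value less than $\theta-8$.

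(a) At the start of the batch of $k$, each $y\in C(k)$ has $\phi(y)\le\theta_k+2$. By \eqref{eq:chosen}, the third number in \eqref{eq:phi} is at most $\theta_k+2$ from then on, so this bound persists. At the end, $\tw_X(c,y)\le\theta_k+2+\hg y+1\le\theta_k+6$.

(b) The batch of $k$ is active with probability $1/2$. Condition on this and on the coins of its other members, and process $k$ last. The third number in \eqref{eq:phi} is then at least $\theta_k-14$, and so is one of the first two. Hence $\phi(b)\ge\theta_k-14$ after the batch, with probability at least $1/2$ over the coin of $k$. The next batch, if any, is inactive with probability $1/2$. All batches after it have values below $\theta_k-16$. Their replacements have third numbers below $\theta_k-14$ and leave $\phi(b)$ unchanged. With probability at least $1/8$, we thus end with $\tw_X(c,b)\ge\theta_k-15+\hg b>\theta_k+6$.
\end{proof}

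We combine independent runs into a test. An element that passes it is unlikely to have its largest coordinate outside a small set $I$, unless its height is small.

\begin{lemma}\label{lem:test}
Let $\ell$ be an integer with $4\ell<|J|\le D\ell$, and suppose that fewer than $\ell$ elements of $J$ are light. With $O(R|J||S|)$ queries, we can construct a random non-empty set $I\subseteq J$ with $|I|\le4\ell$ and a test costing $R$ queries per element, such that the following hold.
\begin{enumerate}[label=(\alph*)]
\item At least $q\ell/2$ elements of $S$ pass the test.
\item For each $b$ with $\hg b>21$, the probability that $b$ passes and $\max_{k\in I}w_J(k,b)<\hg b$ is at most $1/(3\kappa^4D^3)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Run Algorithm~\ref{alg:run} independently $R$ times, obtaining $X^\rho$ and $\theta^\rho_k$ for $\rho=1,\dots,R$. We say that $b$ \emph{fits} $j\in A$ if
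\begin{equation}\label{eq:fit}
\tw_{X^\rho}(c,b)\le\theta^\rho_j+6\qquad\text{for all }\rho.
\end{equation}
Define a digraph on $A$ with an arc from $j$ to $k\ne j$ if the batch of $k$ is strictly later than that of $j$ in more than $R-R_0$ runs.

\smallskip
\noindent\textbf{Claim.} We can find $Z\subseteq I'\subseteq A$ such that $|Z|\ge\ell/2$, $|I'|\le3\ell$, and $I'$ contains all out-neighbors of $Z$.
\smallskip

Assume the claim. Let $I=I'\cup(J\setminus A)$, which contains $c$ and has at most $4\ell$ elements. An element \emph{passes} if it fits some $j\in Z$. By Lemma~\ref{lem:run}(a), all members of $C(j)$ fit $j$, which proves (a).

For (b), fix $k$ with $w_J(k,b)=\hg b$. We may assume $k\in A$, since otherwise $k\in I$. For $j\in A$, call a run \emph{relevant to $j$} if the batch of $k$ is not later than that of $j$. Relevance is determined by the coins tossed before the batch of $k$, and it implies $\theta^\rho_j\le\theta^\rho_k$. Condition on which runs are relevant to $j$. By Lemma~\ref{lem:run}(b), each of them independently violates \eqref{eq:fit} with probability at least $1/8$. So the probability that $b$ fits $j$ and at least $R_0$ runs are relevant to $j$ is at most $(7/8)^{R_0}$. If $b$ passes and $k\notin I$, this event occurs for some $j$, because there is no arc from $Z$ to $k$. A union bound gives $n(7/8)^{R_0}\le1/(3\kappa^4D^3)$.

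It remains to prove the claim. Let $t=\lceil\log_2n\rceil$. We first show that every non-empty induced subgraph has a vertex whose out-ball of radius $t$ has at most $2\ell$ vertices. Suppose not. Count the triples $(j,k,\rho)$ such that $k\ne j$ lies in the ball of $j$ and is not strictly later than $j$ in run $\rho$. A path of at most $t$ arcs allows at most $tR_0$ such runs, so the count is at most $|J|^2tR_0\le D^2\ell^2tR_0<R\ell^2$. On the other hand, in each run take the $\ell$ latest vertices of the subgraph, breaking ties arbitrarily. Each has fewer than $\ell$ strictly later vertices, and hence contributes at least $\ell$ triples. The count is thus at least $R\ell^2$, a contradiction.

Now start with $Z=I'=\emptyset$. While $|I'|<\ell$, take such a vertex in the subgraph induced by $A\setminus I'$, which is non-empty since $|A|>3\ell$. Let $U_0\subseteq\dots\subseteq U_t$ be its out-balls in this subgraph. As $2^t\ge n$, some $a<t$ has $|U_{a+1}|\le2|U_a|$. Add $U_a$ to $Z$ and $U_{a+1}$ to $I'$. At the end, $\ell\le|I'|\le3\ell$ and $|Z|\ge|I'|/2$, and every out-neighbor of $Z$ lies in $I'$.
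\end{proof}

\subsection{Reducing the rank}

An \emph{instance} is a triple $(g,B,P)$ as in Theorem~\ref{thm:screen}. Suppose that its rank satisfies $r>\kappa D^2$, and put
\[
h=\lceil r/(\kappa D^2)\rceil,\qquad\ell=\kappa Dh,\qquad m=(\kappa D)^3\ell q.
\]
Then $r/D\le\ell\le2r/D$ and $\kappa r\le m=\Ot(r)$. Suppose also that $|P|>m$.

Algorithm~\ref{alg:route} works on a sample $S_0$ of $P$ and produces a list of tests. A test created with the sets $Q$, $J$, and $I$ has a \emph{child instance}. The child has the valuated matroid $g/(Q\cup(J\setminus I))$ and the base $I$. Its elements are those of $P\setminus S_0$ for which this test is the first one they pass. Coordinates in the child are the coordinates in $J$ indexed by $I$, and the child has rank at most $4\ell\le8r/D$.

\begin{algorithm}[tb]
\caption{Rank reduction for $(g,B,P)$}\label{alg:route}
\begin{algorithmic}[1]
\State Draw a uniformly random $m$-subset $S_0$ of $P$
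\State $S\gets\{y\in S_0:B\text{ covers }y\}$; $Q\gets\emptyset$
\While{$|S|>m/\kappa$}
\State Find a base $J\subseteq S$ of $g/Q$ that covers $S$ (Lemma~\ref{lem:cover}), and compute its classes
\If{$|J|\le4\ell$}
\State Append the test that every element passes, with $I=J$; set $S\gets\emptyset$
\ElsIf{fewer than $\ell$ elements of $J$ are light}
\State Append the test of Lemma~\ref{lem:test} for $g/Q$; delete from $S$ the elements that pass it
\Else
\State Choose a set $L\subseteq J$ of $\ell$ light elements, and record $(J,L)$
\State Delete $\bigcup_{k\in L}C(k)$ from $S$\label{line:peel}
\If{there are $\kappa D$ records}
\State Choose a record $(J,L)$ uniformly, and then a uniformly random $h$-subset $H$ of $L$
\State $Q\gets Q\cup H$; erase all records\label{line:contract}
\EndIf
\EndIf
\EndWhile
\end{algorithmic}
\end{algorithm}

The contractions in line~\ref{line:contract} divide the execution into \emph{phases}. Each lowers the rank by $h$ and keeps it positive, so there are at most $\kappa D^2$ phases. Consequently, line~\ref{line:peel} is executed at most $\kappa^2D^3$ times and deletes at most $\kappa^2D^3\ell q=m/\kappa$ elements in total. By Lemma~\ref{lem:test}(a), the number of tests is at most $2m/(q\ell)+1\le3(\kappa D)^3$. Thus the loop has $\Ot(1)$ iterations, and the algorithm makes $\Ot(r^3)$ queries.

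We first show that high elements stay high.

\begin{lemma}\label{lem:sound}
Let $\tau\ge21$, and let $b\in P$ satisfy $\hg b_B>\tau+28\kappa D^2$. The probability that $b$ is sent to a child in which it has height at most $\tau$ is at most $3/\kappa$.
\end{lemma}

\begin{proof}
Since $B$ does not cover $b$, the element $b$ never belongs to $S$ or $Q$. We associate with each phase a \emph{reference base} of $g/Q$. It is $B$ in the first phase, and it is $J\setminus H$ after a contraction that uses the record $(J,L)$. Since $S$ only shrinks, the reference base covers $S$ throughout its phase.

Consider a phase in which $b$ has height greater than $s+28$ with respect to the reference base, for some $s$. By Lemma~\ref{lem:rules}(a), every base $J$ found in this phase satisfies
\begin{equation}\label{eq:high}
\hg b_J>s+25.
\end{equation}
For a record $(J,L)$, let $U(J)=\{k\in J:w_J(k,b)>s\}$. This set is non-empty.

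\smallskip
\noindent\textbf{Claim.} For at most one record $(J,L)$ of the phase, $U(J)$ consists of a single element of $L$.
\smallskip

Suppose that this happens for $(J,L)$ and for a later record $(J',L')$, with $U(J)=\{k\}$ and $U(J')=\{k'\}$. Put $\beta=w_{J'}(k',b)$. All elements of $J'$ were in $S$ when $J$ was found, so they have height at most $3$ with respect to $J$. Lemma~\ref{lem:rules}(a) and \eqref{eq:high} give
\[
s+25<w_J(k,b)\le\max\{w_J(k,k')+\beta,\ s+3\},
\]
and hence $w_J(k,k')>s+25-\beta$. Next, consider the base $J''=J'-k'+b$. By definition, $w_{J''}(b,k')=-\beta$, and $w_{J''}(j,k')=w_{J'}(j,b)-\beta\le s-\beta$ for $j\in J'-k'$. For $i\in J-k$, Lemma~\ref{lem:rules}(a) therefore gives
\[
w_J(i,k')\le\max\{w_J(i,b)-\beta,\ 3+s-\beta\}\le s+3-\beta.
\]
So the $k$th coordinate of $k'$ exceeds all its other coordinates by more than $22$, and $k'\in C(k)$. But then $k'$ was deleted in line~\ref{line:peel}, contradicting $k'\in J'$. This proves the claim.

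After the contraction, $b$ has height greater than $s$ with respect to the new reference base unless $U(J)\subseteq H$. We have $h/\ell=1/(\kappa D)$. If $|U(J)|\ge2$, the inclusion has probability at most $(\kappa D)^{-2}$. If $|U(J)|=1$, it requires that we choose the record in the claim and then one specific element, which also has probability at most $(\kappa D)^{-2}$.

There are fewer than $\kappa D^2$ contractions. Except with probability $2/\kappa$, each of them lowers our bound on the height by only $28$, and \eqref{eq:high} gives $\hg b_J>\tau$ whenever a test is created. Given the history up to such a time, Lemma~\ref{lem:test}(b) bounds the probability that $b$ passes the test and loses height in the child. The test with $I=J$ preserves heights. Summing over at most $3(\kappa D)^3$ tests adds $1/\kappa$.
\end{proof}

Next, we show that most covered elements stay covered. Call an element of $P$ \emph{lost} if it is covered by $B$ and either passes no test or is not covered by the child base of the first test it passes. This definition also applies to elements of $S_0$, with the convention for repeated elements.

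\begin{lemma}\label{lem:complete}
The expected number of lost elements is at most $4|P|/\kappa$.
\end{lemma}

\begin{proof}
An element that leaves $S$ by passing a test has passed no earlier test and is covered by the current $J$, so it is not lost. The other covered elements of $S_0$ are deleted in line~\ref{line:peel} or remain in $S$ at the end. Hence $S_0$ contains at most $2m/\kappa$ lost elements.

The set of lost elements is determined by the list of tests. A test is determined by $Q$, $J$, $I$, $Z$, $c$, the bases $X^1,\dots,X^R$, and at most $Rr$ thresholds. Each threshold in \eqref{eq:fit} matters only through its position among at most $n$ fixed numbers. So, over all samples and coins, the number of possible sets of lost elements is
\[
n^{O((\kappa D)^3Rr)}=\exp(O(\kappa^4D^3Rr)).
\]
Fix one such set with more than $3|P|/\kappa$ elements. By Hoeffding's inequality for sampling without replacement, the probability that it has at most $2m/\kappa$ elements in $S_0$ is at most $\exp(-2m/\kappa^2)\le\exp(-2c_0\kappa^4D^3Rr)$. For sufficiently large $c_0$, a union bound shows that more than $3|P|/\kappa$ elements are lost with probability at most $1/\kappa$.
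\end{proof}

\subsection{Proof of Theorem~\ref{thm:screen}}

\begin{proof}
The procedure is recursive. If $r\le\kappa D^2$ or $|P|\le m$, it computes all coordinates and marks the covered elements. Otherwise it runs Algorithm~\ref{alg:route}, marks the elements of $S_0$ covered by $B$, applies the tests to $P\setminus S_0$, and recurses on the children. Elements that pass no test stay unmarked. The rank at least halves in each step, so Algorithm~\ref{alg:route} is used on at most $\log_2n\le\kappa/40$ levels. The instances on one level have disjoint sets of elements.

(a) Set $\sigma=21+28\kappa D^2\lceil\log_2n\rceil$. An element is marked only in an instance in which its height is at most $3$. Applying Lemma~\ref{lem:sound} on each level bounds the probability of marking $b$ by $(3/\kappa)(\kappa/40)<1/4$.

(b) A covered element that stays unmarked is lost on some level. By Lemma~\ref{lem:complete}, the expected number of such elements is at most $(4|P|/\kappa)(\kappa/40)=|P|/10$.

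(c) Copies of the same item in $P\setminus S_0$ generate identical queries and go to the same child. Thus each item appears in at most one instance per level. Applying the tests, and treating the instances of rank at most $\kappa D^2$, costs $\Ot(1)$ queries per item, hence $\Ot(N)$ in total. The remaining cost of an instance of rank $r'$ is $\Ot(r'^3)$. Level $d$ has at most $(3\kappa^3D^3)^d$ instances, each of rank at most $r(8/D)^d$. The cubes of their ranks sum to at most
\[
r^3(1536\kappa^3)^d\le r^3(D/8)^{\gamma d}\le r^{3+\gamma},
\]
where we used $(D/8)^d\le r$ for every non-empty level.
\end{proof}

\section{Maximization algorithms}\label{sec:alg}

We first use screening to discard all but $\Ot(r)$ elements.

\begin{lemma}\label{lem:solve}
Let $g$ have rank $r$, and let $\delta\in(0,1)$. With $\Ot(N+r^{3+\gamma})$ queries, we can find a base $J^*$ such that, with probability at least $1-\delta$, every element $b$ satisfies $\hg b_{J^*}\le\sigma+3$.
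\end{lemma}

\begin{proof}
Let $m_0=\lceil10(r\ln n+3)\rceil$. Initially, $P$ is the ground set of $g$ and $U=\emptyset$. We perform at most $\lceil\log_2(2n/\delta)\rceil$ rounds of the following form. If $|P|\le m_0$, move all of $P$ to $U$ and stop. Otherwise, move a uniformly random $m_0$-subset from $P$ to $U$, and find a base $J$ in this subset that covers it. Run Theorem~\ref{thm:screen} on $(g,J,P)$ independently $O(\log(n/\delta))$ times, and discard from $P$ the elements marked in at least half of the runs. After the last round, return a base $J^*\subseteq U$ that covers $U$. Since $|U|=\Ot(r)$, the query bound follows from Lemma~\ref{lem:cover} and Theorem~\ref{thm:screen}(c).

Consider a round that starts with $|P|=p>m_0$. The probability that some base covers the sample but fails to cover more than $p/10$ elements of $P$ is at most $n^r(9/10)^{m_0}<1/10$. So the expected number of elements not covered by $J$ is at most $p/5$. By Theorem~\ref{thm:screen}(b), the expected number of covered elements that stay in $P$ is also at most $p/5$. Hence $\E|P|$ at least halves in each round, and $P$ is empty at the end with probability at least $1-\delta/2$.

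By Theorem~\ref{thm:screen}(a), Hoeffding's inequality, and a union bound, with probability at least $1-\delta/2$ every discarded element has height at most $\sigma$ with respect to the base $J$ of its round. Since $J\subseteq U$ is covered by $J^*$, Lemma~\ref{lem:rules}(a) completes the proof.
\end{proof}

The following theorem is our main result.

\begin{theorem}\label{thm:main}
Fix $\gamma\in(0,1/3)$. Let $f$ be \Mn-concave and finite on $\X$, and let $\delta\in(0,1)$. Given an oracle with error $\xi\ge0$, a randomized algorithm makes $\Ot(N+KN^{2/3+\gamma})$ queries, all in $\X$, and returns $x\in\X$ such that, with probability at least $1-\delta$,
\[
f(x)\ge\max_{y\in\X}f(y)-\Ot(K\xi).
\]
In particular, if $\xi=0$, then $x$ is an exact maximizer with this probability. The query bound does not depend on $\xi$ or on the range of $f$. The number of other operations is polynomial in $N$, $K$, and $\log(1/\delta)$.
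\end{theorem}

\begin{proof}
Let $\xi>0$, and rescale as in Section~\ref{subsec:setup}. Put $s=\lceil N^{1/(3+\gamma)}\rceil$, and partition any base of $g_0$ into $\lceil K/s\rceil$ blocks of size at most $s$. Replace the blocks one by one as in Lemma~\ref{lem:blocks}, using Lemma~\ref{lem:solve} with failure probability $\delta/K$. Each block costs $\Ot(N+s^{3+\gamma})=\Ot(N)$ queries. The total is $\Ot(N+KN/s)\le\Ot(N+KN^{2/3+\gamma})$. By Lemma~\ref{lem:blocks}, the loss in the original scale is at most $2\xi K(\sigma+3)$. Each call to Theorem~\ref{thm:screen} creates $\Ot(s^{3+\gamma})$ instances, and every step on an instance takes polynomially many operations.

Now let the oracle be exact. It is then an oracle with error $\xi'$ for every $\xi'>0$. The algorithm uses $\xi'$ only to compare integer combinations of oracle answers with integer multiples of $\xi'$. For a fixed $f$, only finitely many such comparisons can occur. Treating $\xi'$ as a positive infinitesimal therefore reproduces the execution for every sufficiently small real $\xi'$. For such $\xi'$, the loss bound is smaller than every positive difference between values of $f$ on $\X$, so an output that meets it is optimal.
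\end{proof}

If $v$ is a gross substitute valuation and $p$ is a price vector, then $x\mapsto v(x)-p^\top x$ is \Mn-concave on $\{0,1\}^V$ \cite{FY03}. Taking $K=N$, we find a demand set with $\Ot(N^{5/3+\gamma})$ value queries.

\paragraph{Stochastic bandit setting.}
As in \cite{OS24}, suppose that $f$ takes values in $[0,1]$ on $\X$, and that each of $T$ queries returns a value of $f$ plus independent $1$-sub-Gaussian noise. The \emph{simple regret} is $\max_{\X}f-\E[f(x^{T+1})]$, where $x^{T+1}$ is the final output.

\begin{theorem}\label{thm:bandit}
There is an algorithm with simple regret
\[
\Ot\Bigl(K\sqrt{(N+KN^{2/3+\gamma})/T}\Bigr).
\]
For $K\le N^{1/3-\gamma}$, this is $\Ot(K\sqrt{N/T})$.
\end{theorem}

\begin{proof}
Let $M$ be the query bound of Theorem~\ref{thm:main} for $\delta=1/(2T)$. We may assume $T\ge M$, since otherwise the bound is trivial. Run that algorithm with $\xi=\sqrt{2\ln(4MT)/\lfloor T/M\rfloor}$, and answer each new query by the average of $\lfloor T/M\rfloor$ observations.

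For the analysis, draw these averages in advance for all points of $\X$, and clip each to within $\xi$ of the true value. The clipped averages form an oracle with error $\xi$ that is independent of the algorithm's coins. The real execution agrees with the execution on this oracle unless a queried average needs clipping. Each newly queried average is independent of the past, so this has probability at most $2M\exp(-\lfloor T/M\rfloor\xi^2/2)=1/(2T)$. The simple regret is thus at most $\Ot(K\xi)+1/T$.
\end{proof}

Up to logarithmic factors, this improves the bound of \cite[Theorem~4.2]{OS24} on our feasible sets by a factor of $\sqrt{\min\{K,N^{1/3-\gamma}\}}$.

\section{Hardness for deterministic algorithms}\label{sec:hard}

\paragraph{Problem setting.}
The oracle is exact, and the functions are finite on $\{0,1\}^V$, which we identify with $2^V$. The task is to find a maximizer among the sets of size at most $K$. The algorithm may also query larger sets.

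\begin{theorem}\label{thm:det}
Let $N\ge2$ and $k=\min\{K,\lfloor N/2\rfloor\}$. There is an integer-valued \Mn-concave function on which every algorithm that never errs, deterministic or randomized, makes at least $k(N-k)$ queries.
\end{theorem}

The idea is that fewer than $k(N-k)$ minors cannot determine $k(N-k)$ entries of a matrix. The matrices consistent with the answers then include a curve, along which another minor is unbounded.

\begin{proof}
For an $N\times N$ matrix with columns $a_j$, let $\Delta_X$ be the minor on the first $|X|$ rows and the columns in $X$, with $\Delta_\emptyset=1$. Let $A_0=(j^{i-1})_{i,j}$ be the Vandermonde matrix, for which every $\Delta_X$ is non-zero.

Fix a $k$-set $B$ and a family $\mathcal F$ of fewer than $k(N-k)$ subsets of $V$. In $A_0$, replace the submatrix on the first $k$ rows and the columns outside $B$ by a matrix $Z$ of complex variables. Let $Z_0$ be its original value. The equations $\Delta_X(Z)=\Delta_X(Z_0)$ for $X\in\mathcal F$ hold at $Z_0$, and there are fewer equations than variables. By Krull's height theorem, every component of their solution set has positive dimension. So the solution set contains an irreducible affine curve $\Gamma$ through $Z_0$.

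Every $\Delta_X$ is a non-zero element of the function field $\C(\Gamma)$, since it does not vanish at $Z_0$. Let $G$ be the submatrix of $A_0$ on the first $k$ rows and the columns in $B$. By Cramer's rule, the entries of $G^{-1}Z$ are $\pm\Delta_{B-i+j}/\Delta_B$, and $\Delta_B$ is constant. Hence some $\Delta_{B-i+j}$ is non-constant on $\Gamma$, and it has a pole at some place of $\C(\Gamma)$. Let $d(X)$ be minus the order of $\Delta_X$ at this place. Then $d$ is integer-valued, and
\begin{equation}\label{eq:fool}
d(X)=0\quad\text{for }X\in\mathcal F\cup\{B\},\qquad d(B-i+j)>0.
\end{equation}

Choose one such $d$ for each of the finitely many pairs $(B,\mathcal F)$. Let $\Lambda$ be an integer with $\Lambda\ge2|d(X)|$ for all these functions and all $X$. We show that each function
\[
f(X)=d(X)-\Lambda(|X|-k)^2
\]
is \Mn-concave. Let $i\in X\setminus Y$.

\smallskip
\noindent\underline{\textbf{Case 1:} $|X|\ge|Y|+2$.}
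Moving $i$ from $X$ to $Y$ increases the sum of the quadratic terms by at least $2\Lambda$, and decreases the sum of the $d$-terms by at most $2\Lambda$. So \eqref{eq:mnat} holds with $j=0$.

\smallskip
\noindent\underline{\textbf{Case 2:} $|X|\le|Y|+1$.}
With the signs of the cofactor expansion, the vector $z=\sum_{j\in Y+i}\pm\Delta_{Y+i-j}\,a_j$ vanishes in the first $|Y|$ rows and equals $\Delta_{Y+i}$ in the next row. Substituting $z$ for $a_i$ in $\Delta_X$ gives
\[
\pm\Delta_X\Delta_Y+\sum_{j\in Y\setminus X}\pm\Delta_{X-i+j}\Delta_{Y+i-j}=
\begin{cases}0&\text{if }|X|\le|Y|,\\ \pm\Delta_{X-i}\Delta_{Y+i}&\text{if }|X|=|Y|+1.\end{cases}
\]
The order of a sum is at least the minimum order of its terms. So one of the other products has order at most that of $\Delta_X\Delta_Y$. In each product the two sets have sizes $|X|$ and $|Y|$, so the quadratic terms agree, and \eqref{eq:mnat} follows.

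\smallskip
The function $f_0(X)=-\Lambda(|X|-k)^2$ is also \Mn-concave, being a concave function of the cardinality. Suppose that an execution on $f_0$ queries a family $\mathcal F$ of fewer than $k(N-k)$ sets and returns a maximizer $B$. Then $|B|=k$. By \eqref{eq:fool}, the function $f$ for the pair $(B,\mathcal F)$ gives the same answers, and $B$ does not maximize it. So the algorithm errs on $f$ with positive probability.
\end{proof}

Adding a common constant and a common large multiple of $|X|$ turns all these functions into monotone gross substitute valuations. Thus, deterministic demand computation needs $\lfloor N^2/4\rfloor$ queries, even at uniform prices.

Finally, the linear term in Theorem~\ref{thm:main} cannot be removed.

\begin{proposition}
For every $K\ge1$, a randomized algorithm that finds a maximizer with probability at least $2/3$ needs at least $2N/3-1$ queries in the worst case.
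\end{proposition}

\begin{proof}
For $j\in V$, let $f_j(X)=\max_{i\in X}(i+\frac12\mathbf 1[i=j])-\sum_{i\in X}i$, with $f_j(\emptyset)=0$. This is a unit-demand valuation minus a linear function, so it is \Mn-concave. Its unique maximizer is $\{j\}$. The term $\frac12$ affects the answer to a query $X$ only if $j=\max X$. For a uniformly random $j$, an algorithm with $M$ queries therefore succeeds with probability at most $(M+1)/N$.
\end{proof}

\section{Conclusion and discussion}

We have shown that the $O(KN)$ query bound of the greedy algorithm is optimal for deterministic \Mn-concave maximization, and that randomization improves it by a polynomial factor. The improvement survives oracle errors and yields better simple regret in the stochastic bandit setting.

Several questions remain open. For $K=N$, the randomized query complexity lies between $\Omega(N)$ and $\Ot(N^{5/3+\gamma})$. Our exponent comes from the cubic preparation cost in Theorem~\ref{thm:screen}, and a nearly linear preparation would give a nearly linear algorithm for all $K\le N$. Our savings concern queries rather than arithmetic operations, and the logarithmic factors are large. The proof also uses finiteness on all bases, so it does not cover general \Mn-convex domains. Finally, we do not know whether the factor $K$ in the simple regret $\Ot(K\sqrt{N/T})$ is necessary.

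\end{document}
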